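# A short proof of contraction and asymptotic normality for quasi-posteriors in nonparametric instrumental variables models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Kato (2013) on the contraction rate and the asymptotic normality of sieve quasi-posteriors in the nonparametric instrumental variables model. The proof rests on one pointwise inequality: the quasi-posterior density is at most $1+o(1)$ times a normal density, plus an exponentially small multiple of the prior density. Integrating it gives the normal approximation, the contraction rate and the rate of the posterior mean. The conclusions are somewhat stronger than the original ones. The rates hold with fixed constants without a uniform integrability condition, and asymptotic normality requires a growth condition that is quadratic, rather than cubic, in the sieve dimension.

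## 1. Introduction

### 1.1. Overview

We observe $n$ independent copies $\mathcal D_n=\{(Y_i,X_i,W_i)\}_{i=1}^n$ of a random vector $(Y,X,W)$ in $\mathbb R\times[0,1]^2$ that satisfies
$$
Y=g_0(X)+U,\qquad \mathbb E[U\mid W]=0. \tag{1}
$$
This is the nonparametric instrumental variables (NPIV) model. To recover $g_0$ one must invert the unknown compact operator $(Kg)(w)=\int g(x)f_{X,W}(x,w)\,dx$, where $f_{X,W}$ is the density of $(X,W)$.

Kato [9] studied the quasi-posterior obtained from an empirical version of (1) and a prior on the first $k$ wavelet coefficients of $g_0$. Let $s$ be the smoothness of $g_0$, and let $\tau$ be the least singular value of the corresponding $k\times k$ block of $K$. The main theorem of [9] gives the contraction rate $k^{-s}+\tau^{-1}\sqrt{k/n}$ when $k\log k=o(n\tau^2)$, and a Bernstein–von Mises type approximation when $k^3\log k=o(n\tau^2)$. Our purpose is to prove that theorem, in full, by a simpler argument.

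### 1.2. Literature review and contributions

The quasi-Bayesian method in question goes back to Chernozhukov and Hong [3]. Liao and Jiang [11] proved consistency for nonparametric conditional moment models. Later papers [8, 17] treat Gaussian process priors under different hypotheses. We know of no proof of Kato's theorem other than the original one.

That proof starts from three technical lemmas and a preliminary contraction theorem in a random seminorm. It then restricts the quasi-posterior and a normal law to a ball, renormalizes both, and compares them using the inequalities of Borell and Jensen. Two more steps replace the empirical matrices by population ones, with the help of a perturbation lemma for inverses. The version with a fixed constant ([9], Theorem 2) needs truncation and Talagrand's inequality. The posterior mean ([9], Theorem 3) needs a separate proof.

Here the preliminary contraction theorem and the comparison of restricted measures are replaced by a pointwise upper bound on the quasi-posterior density (Proposition 1). The empirical matrices are replaced in a single step, with no perturbation of inverses. Talagrand's inequality is replaced by a variance calculation. All three general theorems of [9] follow, under weaker conditions, and no result of [9] is used.

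Several ingredients have earlier sources.

- Bounding the normalizing constant by the prior mass of a small ball is standard [6], and is also the basis of Proposition 4 in [9].
- Cancelling a locally flat prior is the classical route to Bernstein–von Mises theorems ([16], Chapter 10). Bontemps [2] used it for Gaussian regression in growing dimension, and Spokoiny [14] used local Gaussian upper bounds for posterior integrals.
- Comparing normal laws in the Frobenius norm is due to Barsov and Ul'yanov [1]. We follow the calculation in [5]. Katsevich [10] improved a cubic dimension condition to a quadratic one in other models.
- Lemma 1 is a form of Rudelson's inequality [13]. Its proof, included for completeness, specializes the method of Mackey et al. [12].

### 1.3. Organization and notation

Section 2 explains the idea, Section 3 states the results, and Section 4 gives an example. The proofs are in Section 5, except for that of Lemma 1, which is in the Appendix. Section 6 comments on the hypotheses.

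*Notation.* We write $\mathbb E_n$ for the average over $i=1,\dots,n$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L_2[0,1]$. For matrices, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ are the operator and Frobenius norms, $s_{\min}$ is the least singular value, and $\preceq$ is the semidefinite order. We put $\|P-Q\|_{\rm TV}=\sup_E|P(E)-Q(E)|$. The constant implied by $\lesssim$ is nonrandom and depends neither on $n$ nor on the point at which a function is evaluated.

## 2. Quasi-Bayesian analysis: The idea of the proof

The quasi-likelihood has the form $e^{-\ell/2}$ with $\ell$ exactly quadratic, so it is proportional to a normal density $q$. We want to show that the quasi-posterior density $\hat\pi_n$ is close to $q$. Both integrate to one, so it is enough to bound $\hat\pi_n$ from above.

On the ball where the prior density $\pi_n$ is nearly constant, the prior cancels and $\hat\pi_n\le(1+o(1))q$. Outside that ball, $\ell$ is so large that half of the exponent absorbs the normalizing constant, leaving $\hat\pi_n\le e^{-\ell/4}\pi_n$. Finally, $\ell$ has the $\chi^2_k$ distribution under $q$. Hence the ellipsoid $\{\ell<2k\}$ carries almost all of the quasi-posterior mass and contains the posterior mean. Its position and size give the rate.

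## 3. Main results

### 3.1. Posterior construction

Let $\{\phi_l\}_{l\ge1}$ be a Cohen–Daubechies–Vial orthonormal wavelet basis of $L_2[0,1]$. It is ordered by resolution level, has coarsest level $J_0$, and has regularity larger than the number $s$ in Assumption 3 below. Put $\phi^J=(\phi_1,\dots,\phi_{2^J})^T$, and let $P_J$ be the orthogonal projection onto the span of these functions.

Given levels $J_n\to\infty$, we abbreviate
$$
k=2^{J_n},\qquad \phi=\phi^{J_n},\qquad b_0=\int_0^1\phi(x)g_0(x)\,dx,
$$
$$
A=\mathbb E[\phi(W)\phi(X)^T],\qquad G=\mathbb E[\phi(W)\phi(W)^T].
$$
These matrices are called $\Phi_{WX}$ and $\Phi_{WW}$ in [9]. Their sample versions are $\hat A$ and $\hat G$. For $b\in\mathbb R^k$ define
$$
\hat m(w,b)=\phi(w)^T\hat G^{-1}\bigl(\mathbb E_n[\phi(W_i)Y_i]-\hat Ab\bigr),\qquad
\ell(b)=\sum_{i=1}^n\hat m(W_i,b)^2,
$$
using the generalized inverse if $\hat G$ is singular. Let $\hat b$ be a minimizer of $\ell$.

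A prior $\Pi_n$ on $\mathbb R^k$ with density $\pi_n$ determines the quasi-posterior $\Pi_n(\cdot\mid\mathcal D_n)$, whose density is
$$
\hat\pi_n(b)=Z^{-1}e^{-\ell(b)/2}\pi_n(b),\qquad Z=\int e^{-\ell(b)/2}\pi_n(b)\,db.
$$
The quasi-Bayes estimator is $\hat g_{\rm QB}=\phi^T\int b\,\hat\pi_n(b)\,db$, whenever this integral exists.

### 3.2. Basic assumptions

The assumptions are those of [9]. In them, $C_1>1$ is a constant and $\tau_J=s_{\min}(\mathbb E[\phi^J(W)\phi^J(X)^T])$.

**Assumption 1.** (i) The density $f_{X,W}$ exists and is bounded by $C_1$. (ii) $\mathbb E[U^2\mid W]\le C_1$. (iii) $\mathbb E[\phi^J(W)\phi^J(W)^T]\succeq C_1^{-1}I$ for all $J\ge J_0$.

**Assumption 2.** $K$ has trivial kernel in $L_2[0,1]$.

**Assumption 3.** For some $s>1/2$, $g_0$ lies in one of the Besov spaces $B^s_{\infty,\infty}$ and $B^s_{2,2}$.

**Assumption 4.** (i) Either $\tau_J\ge C_1^{-1}2^{-Jr}$ for all $J\ge J_0$, or $\tau_J\ge C_1^{-1}\exp(-c2^J)$ for all $J\ge J_0$, where $r,c>0$ are constants. (ii) For all $J\ge J_0$,
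$$
\bigl|\mathbb E[\phi^J(W)(g_0-P_Jg_0)(X)]\bigr|\le C_1\tau_J\|g_0-P_Jg_0\|.
$$

We use two standard properties of the basis ([4]; [7], Section 4.3). First, the basis functions of level $j$ are uniformly $O(2^{j/2})$, and only a bounded number of them are nonzero at any point. Second, under Assumption 3 the squared coefficients of $g_0$ at level $j$ sum to $O(2^{-2js})$. Summing over $j<J_n$ and over $j\ge J_n$, respectively, gives a constant $D$ such that
$$
\sup_w|\phi(w)|^2\le Dk,\qquad \|g_0-P_{J_n}g_0\|\le Dk^{-s}. \tag{2}
$$

### 3.3. General theorems

Write $\tau=\tau_{J_n}$ and $\delta_n=k^{-s}+\tau^{-1}\sqrt{k/n}$.

**Theorem 1.** *Let Assumptions 1–4 hold, with $J_n\to\infty$ and $J_nk/n=o(\tau^2)$. Let $0<\epsilon_n\to0$ satisfy $n\epsilon_n^2\gtrsim k$, and put $\gamma_n=k^{-s}+\tau^{-1}\epsilon_n$. Assume the following of the priors.*

**(P1)** *For some constant $C$ and all large $n$, $\ \Pi_n(|b-b_0|\le\epsilon_n)\ge e^{-Cn\epsilon_n^2}$.*

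**(P2)** *For some $L_n\to\infty$, the density $\pi_n$ is positive on $\mathcal B=\{b:|b-b_0|\le L_n\gamma_n\}$ for all large $n$, and*
$$
\varrho_n=\sup_{b,b'\in\mathcal B}\left|\frac{\pi_n(b)}{\pi_n(b')}-1\right|\to0.
$$

*Then, for some constant $M$,*
$$
\Pi_n\bigl(|b-b_0|>M\delta_n\mid\mathcal D_n\bigr)\xrightarrow{P}0. \tag{3}
$$
*If in addition $k^2/n=o(\tau^2)$, then*
$$
\bigl\|\Pi_n(\cdot\mid\mathcal D_n)-N\bigl(\hat b,\ n^{-1}A^{-1}G(A^T)^{-1}\bigr)\bigr\|_{\rm TV}\xrightarrow{P}0. \tag{4}
$$

*Proof.* See Section 5.1.

**Theorem 2.** *Under the hypotheses for (3), there is a constant $M'$ such that, with probability tending to one, $\hat g_{\rm QB}$ exists and $\|\hat g_{\rm QB}-g_0\|\le M'\delta_n$.*

*Proof.* See Section 5.2.

**Remark 1.** Theorem 1 of [9] asserts (3) with an arbitrary sequence $M_n\to\infty$ in place of $M$, and (4) under the stronger condition $J_nk^3/n=o(\tau^2)$. It is therefore contained in Theorem 1 above. Theorems 2 and 3 of [9] follow as well. They assume in addition that $\sup_w\mathbb E[U^21(|U|>\lambda)\mid W=w]\to0$ as $\lambda\to\infty$, and the latter has an extra term $\tau^{-1}\epsilon_n\varrho_nM_n$ in its rate.

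## 4. Prior specification: An example

One of the product priors of [9] shows what the weaker growth condition gains. Suppose that $\tau_J\ge C_1^{-1}2^{-Jr}$. Take $\Pi_n=N(0,I_k)$, the rate-optimal dimension $k\asymp n^{1/(2r+2s+1)}$, and $\epsilon_n^2=k(\log n)/n$.

The ball in (P1) contains the cube with center $b_0$ and side $n^{-1/2}$. Since $|b_0|\le\|g_0\|$, this cube has prior mass $\gtrsim(2\pi n)^{-k/2}$, so (P1) holds. Next, $\gamma_n\lesssim k^{-s}\sqrt{\log n}\to0$. With $L_n=\gamma_n^{-1/2}$, the oscillation of $\log\pi_n$ on $\mathcal B$ is $O(\gamma_n^{1/2})$, so (P2) holds.

Finally, $k^2/(n\tau^2)\lesssim k^{1-2s}\to0$. Thus (3) and (4) hold at the optimal dimension for every $s>1/2$. When $\tau_J\asymp2^{-Jr}$, the cubic condition of [9] holds at this dimension only for $s>1$.

## 5. Proofs of Theorems 1 and 2

### 5.1. Proof of Theorem 1

Suppose that $\hat A$ and $\hat G$ are invertible, and put $H=\hat G^{-1/2}\hat A$. The definition of $\ell$ gives
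$$
\hat b=\hat A^{-1}\mathbb E_n[\phi(W_i)Y_i],\qquad \ell(b)=n|H(b-\hat b)|^2. \tag{5}
$$
We first locate $H$ and $\hat b$, using the following standard bound for sample second moments.

**Lemma 1.** *Let $v,v_1,\dots,v_n$ be i.i.d. in $\mathbb R^d$, with $|v|^2\le\beta$ and $\Sigma=\mathbb E[vv^T]\preceq\lambda I$. Put $S=\mathbb E_n[v_iv_i^T]-\Sigma$. For every integer $p\ge1$, with $\alpha=2p\beta/n$,*
$$
\mathbb E\|S\|_{\rm op}\le d^{1/(2p)}\bigl(\alpha+\sqrt{2\alpha\lambda}\bigr).
$$

From now on, the hypotheses for (3) are in force.

**Lemma 2.** *There are events $\mathcal E_n$ with $\mathbb P(\mathcal E_n)\to1$ on which $\hat A$ and $\hat G$ are invertible, $\|\hat G^{-1}\|_{\rm op}\le2C_1$, and*
$$
\tau|h|\lesssim|Hh|\lesssim|h|\quad\text{for all }h\in\mathbb R^k,\qquad |H(\hat b-b_0)|\lesssim\tau\delta_n. \tag{6}
$$

*Proof.* Stack $\phi(W)$ and $\phi(X)$ into a vector $v\in\mathbb R^{2k}$, and define $\Sigma$ and $S$ as in Lemma 1. Then $G$ and $A$ are blocks of $\Sigma$, while $\hat G-G$ and $\hat A-A$ are blocks of $S$. By (2), $|v|^2\le2Dk$. The basis is orthonormal and both marginal densities are at most $C_1$, so $\Sigma\preceq2C_1I$. In particular $\tau\le2C_1$, and hence $J_nk/n\to0$.

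Lemma 1 with $p=J_n$ gives $\|S\|_{\rm op}=O_P(\sqrt{J_nk/n})=o_P(\tau)$. So, with probability tending to one, the eigenvalues of $\hat G$ lie in $[1/(2C_1),3C_1]$ and the singular values of $\hat A$ lie in $[\tau/2,3C_1]$. This proves everything but the last bound in (6).

For that bound, put $\Delta=g_0-P_{J_n}g_0$ and $\xi_i=\phi(W_i)U_i$. By (5),
$$
\hat A(\hat b-b_0)=\mathbb E_n[\phi(W_i)\Delta(X_i)]+\mathbb E_n[\xi_i].
$$
By Assumption 4(ii) and (2), the first average has a mean of norm $\lesssim\tau k^{-s}$. Its mean squared distance from that mean is at most $C_1Dk\|\Delta\|^2/n=o(k/n)$. For the second average, (2) gives
$$
n\bigl|\mathbb E_n[\xi_i]\bigr|^2\le Dk\,\mathbb E_n[U_i^2]+\frac2n\sum_{i<j}\xi_i^T\xi_j.
$$
By the law of large numbers, $\mathbb E_n[U_i^2]\le2C_1$ with probability tending to one. The $\xi_i$ are independent and centered, with covariance $\Omega\preceq C_1G\preceq 2C_1^2I$. The products $\xi_i^T\xi_j$, $i<j$, are therefore centered and uncorrelated, each with variance $\operatorname{tr}\Omega^2\lesssim k$. So the last term in the display is $O_P(\sqrt k)=o_P(k)$.

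Thus $|\hat A(\hat b-b_0)|\lesssim\tau k^{-s}+\sqrt{k/n}=\tau\delta_n$ with probability tending to one. Multiplying by $\hat G^{-1/2}$ finishes the proof. ∎

We now fix data in $\mathcal E_n$ and take $n$ larger than a nonrandom threshold. Let $Q=N(\hat b,(nH^TH)^{-1})$. By (5), its density $q$ is proportional to $e^{-\ell/2}$, and $\ell$ has the $\chi^2_k$ distribution under $Q$. Its mean is $k$ and its variance is $2k$, so Chebyshev's inequality gives
$$
Q(\ell\ge2k)\le2/k. \tag{7}
$$

**Proposition 1 (Pointwise bound).** *Put $a_n=(1+\varrho_n)/(1-2/k)$, so that $a_n\to1$. On $\mathcal E_n$, for all large $n$ and every $b\in\mathbb R^k$,*
$$
\hat\pi_n(b)\le a_n\,q(b)+e^{-\max\{\ell(b),\,2k\}/4}\,\pi_n(b). \tag{8}
$$

*Proof.* Put $t_n=n\tau^2\gamma_n^2$. From $\sqrt{k/n}\lesssim\epsilon_n\le\tau\gamma_n$ we get $\delta_n\lesssim\gamma_n$ and $k\lesssim n\epsilon_n^2\le t_n$. By (5) and (6), $\sqrt{\ell(b)/n}$ differs from $|H(b-b_0)|$ by at most a constant times $\tau\gamma_n$. Using (6) again, and $L_n\to\infty$, we find that
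$$
\ell(b)\lesssim t_n\quad\text{if }|b-b_0|\le\epsilon_n,\qquad\qquad \ell(b)\gtrsim L_n^2t_n\quad\text{if }b\notin\mathcal B.
$$
The first bound and (P1) give $Z\ge e^{-C't_n}$ for a constant $C'$. The second gives $\ell\ge\max\{4C't_n,2k\}$ outside $\mathcal B$ for large $n$.

If $b\notin\mathcal B$, then $Z\ge e^{-\ell(b)/4}$, and so $\hat\pi_n(b)\le e^{-\ell(b)/4}\pi_n(b)$. Since $\ell(b)\ge2k$, this is the second term of (8).

If $b\in\mathcal B$, then $\pi_n\ge\pi_n(b)/(1+\varrho_n)$ throughout $\mathcal B$ by (P2). Moreover $\mathcal B\supset\{\ell<2k\}$, so $Q(\mathcal B)\ge1-2/k$ by (7). Hence
$$
\hat\pi_n(b)=\frac{q(b)\pi_n(b)}{\int q\,\pi_n}\le\frac{(1+\varrho_n)\,q(b)}{Q(\mathcal B)}\le a_n\,q(b).\qquad∎
$$

*Proof of Theorem 1.* Integrating (8) gives, on $\mathcal E_n$,
$$
\|\Pi_n(\cdot\mid\mathcal D_n)-Q\|_{\rm TV}=\int(\hat\pi_n-q)_+\le a_n-1+e^{-k/2}\to0. \tag{9}
$$
By (7) and (9), the quasi-posterior mass of $\{\ell<2k\}$ tends to one. By (5) and (6), $\tau|b-b_0|\lesssim\sqrt{\ell(b)/n}+\tau\delta_n$. So there is a constant $M$ such that
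$$
\{\ell<2k\}\subset\{b:|b-b_0|\le M\delta_n\}. \tag{10}
$$
This proves (3).

Now assume $k^2/n=o(\tau^2)$. In view of (9), it remains to compare $Q$ with the normal law in (4). The bijection $b\mapsto\sqrt nH(b-\hat b)$ preserves total variation distance. It carries these two laws to $N(0,I)$ and $N(0,V)$, where $V=HA^{-1}G(A^T)^{-1}H^T$. With $R=(\hat A-A)A^{-1}$,
$$
V-I=\hat G^{-1/2}\bigl(G-\hat G+RG+GR^T+RGR^T\bigr)\hat G^{-1/2}.
$$
The matrix $S$ from the proof of Lemma 2 is an average of independent centered matrices, so
$$
\mathbb E\|S\|_F^2\le n^{-1}\mathbb E|v|^4\le4D^2k^2/n=o(\tau^2).
$$
Hence $\|\hat G-G\|_F\le\|S\|_F$ and $\|R\|_F\le\|S\|_F/\tau$ are both $o_P(1)$. Since $G$ and $\hat G^{-1}$ are bounded in operator norm, $\|V-I\|_F=o_P(1)$.

Let $1+x_1,\dots,1+x_k$ be the eigenvalues of $V$. The Kullback–Leibler divergence of $N(0,V)$ with respect to $N(0,I)$ is $\frac12\sum_j\{x_j-\log(1+x_j)\}$. Pinsker's inequality ([15], Lemma 2.5) states that the squared total variation distance is at most half of this divergence. Also $x-\log(1+x)\le x^2$ for $|x|\le1/2$. So, whenever $\|V-I\|_F\le1/2$,
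$$
\|N(0,V)-N(0,I)\|_{\rm TV}\le\tfrac12\|V-I\|_F.
$$
This proves (4). ∎

### 5.2. Proof of Theorem 2

Multiply (8) by $\ell$ and integrate. Since $xe^{-x/4}\le2$ for $x\ge0$, we have, on $\mathcal E_n$ and for large $n$,
$$
\int\ell\,\hat\pi_n\le a_nk+2<2k.
$$
By (5), the quasi-posterior thus has a finite second moment, and its mean $\bar b$ satisfies $\ell(\bar b)<2k$ by convexity. Now (10) and (2) give
$$
\|\hat g_{\rm QB}-g_0\|\le|\bar b-b_0|+Dk^{-s}\le(M+D)\delta_n.\qquad∎
$$

## 6. Discussion

The proofs use the basis only through orthonormality and (2). Assumption 2 is not used, and Assumption 4(i) serves only to ensure that $\tau>0$. The condition $k^2/n=o(\tau^2)$ enters only when the covariance matrix is replaced by its population version. With the sample covariance $n^{-1}\hat A^{-1}\hat G(\hat A^T)^{-1}$, the normal approximation holds without it, as it does in Step 1 of the proof in [9], and (9) bounds the error explicitly.

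As in the theorems of [9], the law of $(Y,X,W)$ is fixed. The law of large numbers in Lemma 2 relies on this, and we do not claim that the statements with fixed constants hold uniformly over all laws satisfying Assumptions 1–4.

## Appendix: Proof of Lemma 1

The argument is the exchangeable pairs method of [12]. Convexity of $t\mapsto t^{2p-2}$ gives, for real $x$ and $y$,
$$
(x-y)(x^{2p-1}-y^{2p-1})\le p\,(x-y)^2(x^{2p-2}+y^{2p-2}).
$$
Let $F$ and $F'$ be symmetric matrices with orthonormal eigenpairs $(x_j,u_j)$ and $(y_l,u'_l)$. Apply this inequality to $(x_j,y_l)$, multiply by $(u_j^Tu'_l)^2$, and sum over $j$ and $l$. The result is
$$
\operatorname{tr}\bigl[(F-F')(F^{2p-1}-F'^{\,2p-1})\bigr]\le p\operatorname{tr}\bigl[(F-F')^2(F^{2p-2}+F'^{\,2p-2})\bigr]. \tag{11}
$$

Put $T_i=v_iv_i^T/n$, let $T_i'$ be independent copies, and set $S_i=S-T_i+T_i'$. Each pair $(S,S_i)$ is exchangeable. Using this before and after (11),
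$$
\begin{aligned}
\mathbb E\operatorname{tr}S^{2p}
&=\sum_i\mathbb E\operatorname{tr}\bigl[(T_i-T_i')S^{2p-1}\bigr]\\
&=\frac12\sum_i\mathbb E\operatorname{tr}\bigl[(S-S_i)(S^{2p-1}-S_i^{2p-1})\bigr]
\le p\sum_i\mathbb E\operatorname{tr}\bigl[(T_i-T_i')^2S^{2p-2}\bigr].
\end{aligned}
$$
Now $(T_i-T_i')^2\preceq2T_i^2+2T_i'^{\,2}\preceq(2\beta/n)(T_i+T_i')$, and $\sum_i(T_i+\mathbb ET_i')=S+2\Sigma\preceq S+2\lambda I$. The matrix $S^{2p-2}$ is positive semidefinite and independent of the $T_i'$, so
$$
\mathbb E\operatorname{tr}S^{2p}\le\alpha\bigl(\mathbb E\operatorname{tr}S^{2p-1}+2\lambda\,\mathbb E\operatorname{tr}S^{2p-2}\bigr).
$$
Let $\mu=(d^{-1}\mathbb E\operatorname{tr}S^{2p})^{1/(2p)}$, the $L_{2p}$ norm of a uniformly chosen eigenvalue of $S$. Hölder's inequality turns the last display into $\mu^2\le\alpha(\mu+2\lambda)$, whence $\mu\le\alpha+\sqrt{2\alpha\lambda}$. Finally, $\mathbb E\|S\|_{\rm op}\le(\mathbb E\operatorname{tr}S^{2p})^{1/(2p)}=d^{1/(2p)}\mu$. ∎
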